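# "Security by Obscurity" When Scrutiny Is Never Free: Ranking Systems by Their Cost of Examination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Park model "security by obscurity" as an entry game among good and bad hackers. In large populations, under a tail condition on motivations, they show that systems that are free to examine are safer than costly ones. They leave unresolved the case in which every system is costly. We study that case, again for large populations.

Under their assumptions, their pairwise comparisons survive if the open systems share a cost of at most a small constant divided by the population size. This order is optimal, and a fixed positive cost can reverse every pairwise comparison.

For arbitrary costs, we assume that motivations have regular tails and, if the tails are thin, that top skills are not too scarce. Among systems with distinct positive costs, the chance that the first finder of a vulnerability is bad then increases with cost if and only if the likelihood ratio of bad to good motivations is eventually strictly increasing. For unconditional probabilities we give a sufficient rate condition and, for thin tails, a sharp threshold. In Park and Park's exponential example with two costly systems, the costlier one is exploited more often if its cost is below twice its value, and less often if it is above.

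## 1 Introduction

> "Given enough eyeballs, all bugs are shallow." [11]

This maxim does not say whose eyeballs arrive first. Park and Park [10] recently gave an equilibrium answer. In their game, hackers choose which system to examine, and those who would exploit a vulnerability tend to value it more than those who would report it. A cost of examination therefore screens out reporters. Under a tail condition and with enough hackers, each open system is more likely than each closed system to have its vulnerability found first by a good hacker, and less likely to have it found first by a bad one.

In that theorem, an open system costs exactly zero to examine. Yet even public, well-documented code takes time to read. Park and Park point out that their proof does not extend to a small positive cost paid by everyone, and they argue informally that the conclusion should persist at moderate population sizes [10, footnote 6 and Remark 5]. Their theorem also does not compare two costly systems, so it does not say whether partial openness helps.

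*Our contributions.* We keep their game and allow all costs to be positive. Our comparisons hold in every equilibrium once the expected number $\lambda$ of hackers is large.

1. **Nearly free systems (Theorem 1).** Under the tail condition of [10] alone, its three pairwise comparisons hold when the open systems share a cost of at most $c/\lambda$. The order $1/\lambda$ cannot be improved under the assumptions of [10].
2. **Cheap systems (Theorem 2).** Assume regular distributions and a monotone likelihood ratio that is not eventually constant. Then one population threshold works for all small common costs, including zero. The comparison of exploitation probabilities also needs a rate condition.
3. **Arbitrary costs (Theorem 3, our main result).** For regular distributions, we give a necessary and sufficient condition for the share of bad winners to increase across all positive cost levels. For systems with distinct positive costs, we also rank the unconditional probabilities under rate conditions, with a sharp threshold when tails are thin.

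Theorem 3 also yields distributions that satisfy every assumption of [10] and under which any fixed positive cost on the open system eventually makes the closed system safer in all three senses. Finally, we weaken the tail condition in the original zero-cost model (Proposition 1).

*Roadmap.* Section 2 reviews related work, and Section 3 explains the ideas. Section 4 defines the game. Sections 5–7 treat increasingly general costs, and Section 8 lists what remains open. The longer proofs are in the appendices.

## 2 Related Work

The closest work is [10]. From it we take the model, the security criteria, the formula for winning probabilities, and the proof that best replies are almost everywhere unique. Our existence proof adapts theirs, and Lemma 2 is a quantitative form of their congestion argument. They also observed that with positive costs the composition of every system tends to the same limit. We determine the sign of the differences that remain. We know of no earlier ranking in this game when all costs are positive.

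Anderson [2] compares open and closed systems and finds them equivalent under idealized conditions. Gal-Or, Hydari and Telang [5], and subsequently Oyama, Kamba and Ota [9], model races between ethical and malicious hackers under a vendor's bug bounty program.

Self-selection among contests is studied by DiPalantino and Vojnović [3] and by Morgan, Sisak and Várdy [7]; the latter show that selection by ability need not be monotone. Selection through costly entry is also familiar from auctions [14]. Our tools are classical: extreme value theory [12], which Gabaix et al. [4] apply to competition among many firms, and the increasing concave order [13].

## 3 Overview of Our Models

*The game.* Each hacker, or "hat," has an ethical type, a skill and a motivation. A hat examines at most one system and pays its cost. The winner of a system is drawn from its examiners with probabilities proportional to skill weights. Our three models differ only in the costs they allow.

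*Why does a positive cost matter?* In a large population almost everyone examines a free system if there is one. Its winners resemble the population, which gives [10] a fixed benchmark. If all systems are costly, only exceptionally motivated hats enter, and the benchmark disappears.

At a given skill, more motivated hats still choose costlier systems. But skilled hats enter at lower motivations, so differences in skill composition can overturn the comparison. This does happen when two systems have the same cost (Appendix D).

*What replaces the benchmark?* We rescale types around the lowest motivation at which anyone pays to enter. In the limit, the cost a hat pays is determined by motivation times skill weight, and among entrants this product is independent of skill. All cost levels therefore have the same limiting skill composition. From this we derive a stochastic ordering of winners' motivations that holds exactly at large finite $\lambda$.

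*Can obscurity ever help?* A costly system may go unexamined. The probability of this tends to zero, but now so does the selection effect. The threshold in Theorem 3 compares the two rates.

## 4 Notation and Game-Theory Preliminaries

*The model of [10].* There are finitely many systems $T$, with values $V_T>0$ and costs $k_T\ge0$. The pairs $(V_T,k_T)$ are distinct. The number of hats is Poisson with mean $\lambda$ [8], and their types $(\mathsf e,s,z)$ are independent.

A hat is bad ($\mathsf e=\mathsf B$) with probability $\beta\in(0,1)$ and good ($\mathsf e=\mathsf G$) otherwise. Its motivation $z$ has CDF $H_{\mathsf e}$, density $h_{\mathsf e}$ and support $\mathbb R_+$. Its skill $s\sim F$ is independent of $(\mathsf e,z)$, where $F$ is atomless with support $[0,1]$. The weight $w(s)>0$ is continuous and strictly increasing, and $\gamma:=w(1)/w(0)$.

Let $W_T$ be the total weight of the other hats targeting $T$. Staying out pays zero, and targeting $T$ pays
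$$zA_T(s)-k_T,\qquad A_T(s):=V_TP_T(s),\qquad P_T(s):=\mathbb E\frac{w(s)}{w(s)+W_T}.$$
Equilibrium means symmetric Bayesian Nash equilibrium.

**Lemma 1.** *For all costs and all $\lambda>0$, an equilibrium exists. In each equilibrium, the best reply is unique for almost every $(s,z)$ and does not depend on $\mathsf e$.*

The proof is in Appendix A. Put $H=\beta H_{\mathsf B}+(1-\beta)H_{\mathsf G}$ and $\bar H=1-H$. A hat of motivation $z$ is bad with probability
$$b(z):=\frac{\beta h_{\mathsf B}(z)}{\beta h_{\mathsf B}(z)+(1-\beta)h_{\mathsf G}(z)}.$$
Write $b_{\mathsf B}=b$ and $b_{\mathsf G}=1-b$. Let $\rho_T(s,z)$ indicate that a hat targets $T$, and let the *load* $m_T$ be the expected number who do. By the Mecke formula [6, Theorem 4.1], applied as in [10], the probabilities that an $\mathsf e$-hat wins $T$ and that anyone wins $T$ are
$$\mathsf{Win}^{\mathsf e}_T=\lambda\iint\rho_T(s,z)P_T(s)b_{\mathsf e}(z)\,dH\,dF,\qquad \mathsf{Win}_T=1-e^{-m_T}.\tag{1}$$
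So if $Z_T$ is the winner's motivation given that there is a winner, then
$$q_T:=\mathsf{Win}_T^{\mathsf B}/\mathsf{Win}_T=\mathbb E\,b(Z_T).$$
For a set $\mathbf T$ of systems, let
$$\mathsf{BadWin}_{\mathbf T}:=\frac{\sum_{T\in\mathbf T}V_T\mathsf{Win}^{\mathsf B}_T}{\sum_{T\in\mathbf T}V_T\mathsf{Win}_T}.$$

*Security criteria.* Keeping the labels of [10], we use three senses in which $T$ can be safer than $T'$:
$$\text{(b) }\ \mathsf{Win}^{\mathsf G}_T>\mathsf{Win}^{\mathsf G}_{T'},\qquad \text{(c) }\ \mathsf{Win}^{\mathsf B}_T<\mathsf{Win}^{\mathsf B}_{T'},\qquad \text{(d) }\ q_T<q_{T'}.$$
A comparison is *reversed* if the opposite strict inequality holds. Park and Park assume
$$H_{\mathsf B}(z)<H_{\mathsf G}(z)\quad\text{for all }z>0,\tag{2}$$
$$h_{\mathsf G}(z)\le\chi h_{\mathsf B}(z)\quad\text{for some }\chi<1\text{ and all large }z.\tag{3}$$
Their main theorem [10, Theorem 2] gives (b)–(d) for large $\lambda$ when $k_T=0<k_{T'}$. Its part (a) compares $\mathsf{BadWin}$ between the free systems and the rest.

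*Congestion.* Jensen's inequality and the bound $\mathbb E(1+N)^{-1}\le1/m$ for $N\sim\mathrm{Poisson}(m)$ give
$$\frac1{1+\gamma m_T}\le P_T(s)\le\frac\gamma{m_T},\qquad P_T(1)\ge\frac1{1+m_T}.\tag{4}$$
Also $P_T(1)/\gamma\le P_T(s)\le P_T(1)$.

**Lemma 2.** *There is a constant $L$, depending only on $\gamma$ and the list of values, such that in every equilibrium each hat targeting $T$ has $z\ge k_Tm_T/L$, and*
$$m_T\le\lambda\bar H(k_Tm_T/L),\qquad \lambda\bar H\big(Lk_T(1+m_T)\big)\le L(1+m_T).\tag{5}$$
*In particular, all loads tend to infinity with $\lambda$, uniformly over equilibria and over bounded costs.*

*Proof.* A hat targeting $T$ has $k_T\le zA_T(s)\le z\gamma V_T/m_T$. This gives the bound on $z$ and the first inequality.

A hat with $z>2k_T(1+\gamma m_T)/V_T$ can earn more than $zA_T(s)/2$ at $T$. It therefore targets some $T'$ with $A_{T'}(s)\ge A_T(s)/2$. By (4), $m_{T'}\le2\gamma(1+\gamma m_T)V_{T'}/V_T$. Summing over such $T'$ bounds the expected number of these hats, which gives the second inequality. It bounds $\lambda$ whenever $m_T$ and $k_T$ are bounded. ∎

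Below, $c$ and $C$ denote positive constants that do not depend on $\lambda$.

## 5 Simple Model: Nearly Free Open Systems

We begin with the setting proposed in [10, Remark 5]. The closed systems $\mathcal C$ have fixed positive costs. The open systems $\mathcal O$ have distinct values and a common cost $k_o\in[0,\min_{\mathcal C}k_{\mathcal C})$. There is at least one system of each kind.

**Theorem 1.** *Assume (3). There are $c_0>0$ and $\lambda_*<\infty$, independent of $k_o$, such that (b)–(d) hold for every pair $(\mathcal O,\mathcal C)$ in every equilibrium with*
$$\lambda\ge\lambda_*\qquad\text{and}\qquad k_o\lambda\le c_0.$$
*Conversely, if $h_{\mathsf G}/h_{\mathsf B}$ is eventually constant, there is $c_1$ such that (d) fails for every pair in every equilibrium with $k_o\lambda\ge c_1$.*

*Proof.* Let $b_*=\beta/(\beta+\chi(1-\beta))>\beta$, and choose $\eta\in(0,1)$ with $\beta/(1-\eta)<b_*$. By Lemma 2, all hats targeting closed systems have $z\ge z_\lambda$, where $z_\lambda\to\infty$ uniformly in $k_o$ and the equilibrium. Hence $q_{\mathcal C}\ge b_*$ for large $\lambda$.

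If $\lambda\ge1$ and $k_o\lambda\le c_0$, then (4) and $m_{\mathcal O}\le\lambda$ give $k_o/A_{\mathcal O}(s)\le Cc_0$. So every hat with $Cc_0<z<z_\lambda$ targets an open system. This interval has $H$-measure at least $1-\eta$ when $c_0$ is small and $\lambda$ is large.

The best open system depends only on skill. At almost every skill where it is $\mathcal O$, a hat targets $\mathcal O$ with probability at least $1-\eta$, and is bad and targets $\mathcal O$ with probability at most $\beta$. By (1), $q_{\mathcal O}\le\beta/(1-\eta)$. Thus $q_{\mathcal C}-q_{\mathcal O}$ is bounded below by a positive constant. Since every $\mathsf{Win}_T\to1$, (b)–(d) follow.

For the converse, put $y=k_T(1+m_T)$. By (5), $k_T\lambda\le Ly/\bar H(Ly)$. Costs are bounded and $k_T\ge k_o$, so $k_Tm_T$ is arbitrarily large for every $T$ once $k_o\lambda$ is large. By Lemma 2, all entrants then lie where $b$ is constant, so all the $q_T$ are equal. ∎

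Taking $k_o=0$ recovers (b)–(d) of [10] without assumption (2). The converse applies within the assumptions of [10]: take $h_{\mathsf B}(z)=e^{-z}$, and let $h_{\mathsf G}/h_{\mathsf B}$ equal $3/2$ below $\log2$ and $1/2$ above.

## 6 Generalized Model I: Cheap Open Systems

To pass beyond costs of order $1/\lambda$, we need information about tails. Let
$$u(s):=\log\frac{w(1)}{w(s)},\qquad \Phi(v):=\Pr[u(s)\le v].$$
We call the distributions *regular* if the following three conditions hold.

**(R1)** $H$ lies in an extreme value domain of attraction. Since its support is unbounded, this means one of the following [12, Chapter 1].

- *Heavy tail:* $\bar H(tz)/\bar H(z)\to t^{-\alpha}$ as $z\to\infty$, for some $\alpha>0$ and all $t>0$. We then set $\ell(z)=z/\alpha$.
- *Thin tail:* $\bar H(z+t\ell(z))/\bar H(z)\to e^{-t}$ for all real $t$, for some positive function $\ell(z)=o(z)$.

**(R2)** If the tail is thin, then $\Phi(2v)\le D\Phi(v)$ for some $D$ and all $v>0$.

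**(R3)** On some half-line, $b$ is concave or convex.

Condition (R1) covers Pareto, lognormal, gamma, Weibull and Gaussian tails. Condition (R2) holds, for example, if $w(s)$ has a density bounded above and away from zero near its maximum.

Since $b$ is bounded, (R3) leaves three possibilities. Eventually $b$ is strictly increasing and concave, or constant, or strictly decreasing and convex. We say that the likelihood ratio $h_{\mathsf B}/h_{\mathsf G}$ is *rising*, *flat* or *falling*, respectively.

With $b'$ the right derivative, we measure the strength of selection and its decay rate by
$$\omega_{\mathsf e}(z):=\min\Big\{1,\frac{\ell(z)|b'(z)|}{b_{\mathsf e}(z)}\Big\},\qquad \theta_{\mathsf e}:=\lim_{z\to\infty}\frac{-\log\omega_{\mathsf e}(z)}z\in[0,\infty].\tag{6}$$
Any assertion involving $\theta_{\mathsf e}$ assumes that this limit exists.

**Theorem 2.** *In the setting of Section 5, suppose that the distributions are regular and that the likelihood ratio is nondecreasing on $(0,\infty)$ and rising. There are $\bar k>0$ and $\lambda_*<\infty$ such that, in every equilibrium with*
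$$0\le k_o\le\bar k\qquad\text{and}\qquad\lambda\ge\lambda_*,$$
*every pair $(\mathcal O,\mathcal C)$ satisfies (b) and (d). The pair also satisfies (c) if $\theta_{\mathsf B}=0$, or if the tail is thin and $\theta_{\mathsf B}<V_{\mathcal C}/k_{\mathcal C}$.*

The proof is in Appendix C. The next theorem shows that the bound $V_{\mathcal C}/k_{\mathcal C}$ cannot be raised.

## 7 Generalized Model II: Arbitrary Costs

Now fix arbitrary values and costs. Let $0<k_1<\dots<k_J$ be the positive costs that occur, and let the *tier* $\mathbf T_j$ consist of the systems of cost $k_j$. Free systems may or may not be present. For a costly system, put $\nu_T:=V_T/k_T$.

**Theorem 3.** *Suppose that the distributions are regular. There is $\lambda_*<\infty$ such that, in every equilibrium with $\lambda\ge\lambda_*$, every system is targeted and the following hold.*

**(i)** *If the likelihood ratio is rising, then*
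$$\mathsf{BadWin}_{\mathbf T_1}<\mathsf{BadWin}_{\mathbf T_2}<\dots<\mathsf{BadWin}_{\mathbf T_J}.$$
*These are all equalities if it is flat, and all reversed if it is falling.*

*In the remaining parts, $0<k_T<k_{T'}$ and each of $T,T'$ is alone in its tier. By (i), the pair $(T,T')$ satisfies (d) if and only if the likelihood ratio is rising.*

**(ii)** *Suppose $\theta_{\mathsf B}=\theta_{\mathsf G}=0$. If the likelihood ratio is rising, (b)–(d) all hold. If it is falling, all three are reversed.*

**(iii)** *Suppose that the tail is thin and the likelihood ratio is rising. Then:*

- *(b) holds if $\nu_T>\min\{\theta_{\mathsf G},\nu_{T'}\}$, and is reversed if $\nu_T<\min\{\theta_{\mathsf G},\nu_{T'}\}$;*
- *(c) holds if $\nu_{T'}>\min\{\theta_{\mathsf B},\nu_T\}$, and is reversed if $\nu_{T'}<\min\{\theta_{\mathsf B},\nu_T\}$.*

The proof is in Appendix C. The orders in (i) and (ii) do not depend on the systems' values. Under (3), Theorem 1 places every free system ahead of every costly one.

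**Example 1 (a complete ranking).** Take $1-H_{\mathsf e}(z)=(1+z)^{-\alpha_{\mathsf e}}$ with $\alpha_{\mathsf B}<\alpha_{\mathsf G}$, and any skill distribution. These distributions are regular, the ratio is rising, and $\theta_{\mathsf B}=\theta_{\mathsf G}=0$. If all costs are distinct and $\lambda$ is large, each system is safer than every costlier system in all three senses.

**Example 2 (a complete reversal).** Take
$$1-H_{\mathsf B}(z)=\frac2{2+z^2},\qquad 1-H_{\mathsf G}(z)=\frac1{(1+z)^2}.$$
Condition (2) holds because $2(1+z)^2>2+z^2$. Condition (3) holds because
$$\frac{h_{\mathsf B}(z)}{h_{\mathsf G}(z)}=\frac{2z(1+z)^3}{(2+z^2)^2}=2+\frac6z+O(z^{-2}).$$
The tail is heavy and $b$ is rational, so the distributions are regular. The ratio is falling, and both rates are zero. With two systems and large $\lambda$, the open system is safer in all three senses if $k_{\mathcal O}=0$. For any fixed $k_{\mathcal O}\in(0,k_{\mathcal C})$, the closed system is eventually safer in all three.

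**Example 3 (the example of Park and Park).** Appendix E of [10] uses $V_{\mathcal O}=V_{\mathcal C}=1$ and
$$1-H_{\mathsf B}(z)=e^{-z/2},\qquad 1-H_{\mathsf G}(z)=\tau e^{-z/2}+(1-\tau)e^{-z},\qquad 0\le\tau<1.$$
Here $h_{\mathsf G}/h_{\mathsf B}=\tau+2(1-\tau)e^{-z/2}$ and $\ell\equiv2$. The ratio is rising, $\theta_{\mathsf B}=1/2$, and $\theta_{\mathsf G}\in\{0,1/2\}$. Assume (R2) and fix $0<k_{\mathcal O}<k_{\mathcal C}$. For large $\lambda$, (b) and (d) hold. Comparison (c) holds if $k_{\mathcal C}<2$ and is reversed if $k_{\mathcal C}>2$, whatever $\beta$, $\tau$ and $k_{\mathcal O}$ are.

### 7.1 Further generalizations

The same analysis sharpens the original zero-cost result. Condition (3) keeps $b(z)-\beta$ bounded away from zero for large $z$. For regular tails this gap may vanish.

**Proposition 1.** *Let $k_o=0$. Assume (2), and replace (3) by the condition that $h_{\mathsf G}(z)<h_{\mathsf B}(z)$ for all large $z$. In every equilibrium with $\lambda$ large, (b) and (d) hold for every pair $(\mathcal O,\mathcal C)$.*

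*Assume also (R1), (R2) and $b(z)-\beta=e^{-(\theta+o(1))z}$ for some $\theta\in[0,\infty)$. Then (c) holds for large $\lambda$ if $\theta=0$. For a thin tail, (c) holds if $\theta<\nu_{\mathcal C}$ and is reversed if $\theta>\nu_{\mathcal C}$.*

Appendix D proves this. It also shows that the pairwise statements in Theorem 3 can fail when a tier contains two systems.

## 8 Discussion and Open Directions

*Size of the effect.* Under (R3), every $q_T$ with a fixed positive cost tends to $b(\infty)$. The inequalities in Theorem 3 are strict, but their margins vanish as $\lambda$ grows. We give no numerical bound on $\lambda_*$ in Theorems 2 and 3. Unlike part (a) of the theorem in [10], our comparison of tiers requires a large population.

*Undecided cases.* We do not settle the equality cases of Theorem 3(iii), which include $k_{\mathcal C}=2$ in Example 3. We also do not find thresholds for heavy tails with $\theta_{\mathsf e}>0$. The conditional ranking (i) holds in both situations.

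## 9 Conclusion

Under the assumptions of [10] alone, the large-population advantage of openness depends on examination being nearly free. For regular distributions, a rising likelihood ratio is exactly what makes the share of bad winners increase across positive cost levels. Whether a cheaper system is also exploited less often depends on how this selection effect compares with the chance that nobody looks.

## References

1. C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
2. R. Anderson. Open and closed systems are equivalent (that is, in an ideal world). In *Perspectives on Free and Open Source Software*. MIT Press, 2005.
3. D. DiPalantino and M. Vojnović. Crowdsourcing and all-pay auctions. *ACM EC*, 2009.
4. X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick and C. G. de Vries. The impact of competition on prices with numerous firms. *Journal of Economic Theory* 165 (2016), 1–24.
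5. E. Gal-Or, M. Z. Hydari and R. Telang. Merchants of vulnerabilities: How bug bounty programs benefit software vendors. arXiv:2404.17497.
6. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
7. J. Morgan, D. Sisak and F. Várdy. The ponds dilemma. CESifo Working Paper 5539, 2015.
8. R. B. Myerson. Population uncertainty and Poisson games. *International Journal of Game Theory* 27 (1998), 375–392.
9. H. Oyama, M. Kamba and K. Ota. Bug bounty programs in the AI era: How does platform anti-spam friction affect vendor profitability? arXiv:2611.30615.
10. I.-U. Park and S. Park. The false allure of "security by obscurity": A game-theoretic approach. arXiv:2610.12858.
11. E. S. Raymond. *The Cathedral and the Bazaar*. O'Reilly, 1999.
12. S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.
13. M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
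14. A. Sweeting and V. Bhattacharya. Selective entry and auction design. *International Journal of Industrial Organization* 43 (2015), 189–207.

## Appendix A: Proof of Lemma 1

*Unique best replies.* We recall the argument of [10], now including the option of staying out. At a given skill, two options with different costs tie for at most one $z$. A free system beats staying out whenever $z>0$.

Two systems with the same cost have different values. The function $v\mapsto V_T\mathbb E[v/(v+W_T)]$ is analytic on $(0,\infty)$ and tends to $V_T$ at infinity. Two such functions with different limits agree at only finitely many points of $[w(0),w(1)]$. Ties therefore have probability zero. Payoffs do not involve $\mathsf e$.

*Existence.* Mixed strategies $\rho=(\rho_T(s,z))_T$, with $\rho_T\ge0$ and $\sum_T\rho_T\le1$, form a convex set that is compact and metrizable in the weak\* topology of $L^\infty(F\times H)$. The Poisson Laplace formula [6, Theorem 3.9] gives
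$$P_T^\rho(s)=\int_0^\infty w(s)e^{-tw(s)}\exp\Big(-\lambda\iint\rho_T(s',z)(1-e^{-tw(s')})\,dH(z)\,dF(s')\Big)dt.$$
So weak\* convergence of $\rho$ implies bounded pointwise convergence of $P_T^\rho$. Hence
$$(\rho',\rho)\longmapsto\iint\sum_T\rho'_T(s,z)\frac{zV_TP_T^\rho(s)-k_T}{1+z}\,dH\,dF$$
is jointly continuous and affine in $\rho'$. Its maximizer correspondence has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem [1, Corollary 17.55] gives a fixed point. This strategy is a best reply to itself almost everywhere, and changing it on a null set gives an equilibrium. ∎

## Appendix B: Large-Population Estimates

Throughout, we consider a sequence of equilibria with $\lambda\to\infty$ and bounded costs, and suppress the index. Every $o(1)$ is uniform in skill. To prove a statement for all equilibria with large $\lambda$, it suffices to show that each such sequence has a subsequence along which it holds. We therefore pass to subsequences freely.

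**Lemma 3.** *For every system,*
$$A_T(s)=A_T(1)e^{-u(s)}\big(1+o(1)u(s)\big).\tag{7}$$
*Under (R1), if $k_{T'}$ is fixed and positive, then $m_{T'}=O(m_T)$ for every $T$. If also $k_T\to0$, then $m_{T'}=o(m_T)$.*

*Proof.* Write $w=w(s)$, $\bar w=w(1)$ and $m=m_T$. For $N\sim\mathrm{Poisson}(m)$ we have $\mathbb E(1+N)^{-2}\le2/m^2$. Since $\bar w-w\le\bar w\,u(s)$,
$$0\le\mathbb E\frac1{w+W_T}-\mathbb E\frac1{\bar w+W_T}\le\frac{2\bar w\,u(s)}{w(0)^2m^2}.$$
Dividing by $\mathbb E(\bar w+W_T)^{-1}\ge1/(\bar w(1+m))$ proves (7), because $m\to\infty$.

Put $t=k_{T'}m_{T'}/L\to\infty$. If either claim about loads fails, then along a subsequence $m_T=O(m_{T'})$ and $k_T(1+m_T)=o(t)$. By (5), for each $\varepsilon\in(0,1)$ we eventually have
$$\frac{\bar H(\varepsilon t)}{\bar H(t)}\le\frac{L(1+m_T)}{m_{T'}}\le C,$$
with $C$ independent of $\varepsilon$. By (R1), the left side tends to $\varepsilon^{-\alpha}$ or to infinity. This is a contradiction for small $\varepsilon$. ∎

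Call a sequence of positive functions $\zeta$ on $[0,1]$ a *standard curve* if
$$\zeta(s)=\zeta(1)\,e^{(1+o(1))u(s)}.$$
Its *base* is $\zeta(1)$, which is eventually its minimum. Finite maxima and minima of standard curves are standard. Finite maxima of functions of the form (7) again have that form. We will also use the following observation.

**Observation 1.** *Let $A'$ have the form (7), and let $A$ have that form or be zero. If $A'(1)-A(1)\ge cA'(1)$, then every positive multiple of $1/(A'-A)$ is a standard curve.*

Indeed, $A'-A=e^{-u}\big(A'(1)-A(1)+o(A'(1))u\big)$, and $u$ is bounded.

The next lemma describes the hats above a standard curve. Given a base $x\to\infty$, write $\ell=\ell(x)$ and $r=\ell/x$. Let $r_\infty=\lim r$, which is $1/\alpha$ for a heavy tail and $0$ for a thin one. Define
$$U=\frac{u(s)}r,\qquad Y=\frac1r\log\frac zx,\qquad X=Y-U,\qquad R=\frac{z-x}\ell=\frac{e^{rY}-1}r.$$

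**Lemma 4.** *Assume (R1) and (R2). Let $\zeta$ be a standard curve with base $x\to\infty$, and draw $(s,z)$ from $F\times H$ conditioned on $z>\zeta(s)$. Along a subsequence:*

1. *$(X,U)$ converges in law to a pair of independent variables. The first is exponential with mean one, and the second has $0$ in its support.*
2. *$R$ is tight. For a thin tail, $\mathbb ER^2=O(1)$.*
3. *If $\zeta'$ is standard and $r^{-1}\log(\zeta'(1)/x)\to\xi\in[0,\infty]$, then the events $\{z>\zeta'(s)\}$ and $\{X>\xi\}$ differ with probability $o(1)$.*

*Proof.* By (R1), the law of $Y$ given $z>x$ tends to the standard exponential law. The conditioning event is $E=\{Y>(1+o(1))U\}$. Eventually it contains $\{Y>2,\,U\le1\}$ and is contained in $\{U\le2Y\}$. Thus
$$\Pr(E)\ge c\bar H(x)\Phi(r).\tag{8}$$
For a heavy tail, $r$ is constant and $U$ is bounded, so (8) gives tightness of $(Y,U)$.

For a thin tail we use the standard fact that $\ell(z+t\ell(z))/\ell(z)\to1$ locally uniformly in $t$ [12, Chapter 1]. Fix $\varepsilon>0$, and set $x_0=x$ and $x_{i+1}=x_i+\ell(x_i)$. For large $x$ and all $i$,
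$$\bar H(x_i)\le2^{-i}\bar H(x),\qquad x_i-x\le\ell\,\frac{(1+\varepsilon)^i-1}\varepsilon.$$
Since $\varepsilon$ is arbitrary, for every $p$ we get $\bar H(x+t\ell)\le C_p(1+t)^{-p}\bar H(x)$ for all $t\ge0$ and all large $x$.

By (R2), $\Phi(tv)\le D(1+t)^\kappa\Phi(v)$ with $\kappa=\log_2D$. On $E$ we have $U\le2Y\le2R$. Hence, for integers $i\ge0$,
$$\Pr(i\le R<i+1\mid E)\le\frac{\bar H(x+i\ell)\,\Phi(2(i+1)r)}{c\bar H(x)\Phi(r)}\le C(1+i)^{\kappa-p}.$$
Taking $p>\kappa+3$ proves part 2 and the tightness of $(Y,U)$.

Next consider the measures with distribution functions $v\mapsto\Phi(rv)/\Phi(r)$. For each $v>0$ these values are bounded above and away from zero. This follows from (R2) for a thin tail, and from the full support of $F$ for a heavy tail. A subsequence therefore converges vaguely on $[0,\infty)$ to a measure $\varphi$ with $0$ in its support.

Before conditioning, $Y$ and $U$ are independent. The line $y=v$ is null for $e^{-y}dy\,\varphi(dv)$. By tightness, the conditional law of $(Y,U)$ converges to the law proportional to
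$$\mathbf 1_{\{y>v\}}\,e^{-y}\,dy\,\varphi(dv).$$
In the variables $(t,v)=(y-v,v)$ this is the product $\mathbf 1_{\{t>0\}}e^{-t}dt\cdot e^{-v}\varphi(dv)$. This proves part 1.

Finally, $z>\zeta'(s)$ is equivalent to $X>r^{-1}\log(\zeta'(1)/x)+o(1)U$. Part 3 follows because $(X,U)$ is tight and the limit of $X$ has no atoms. ∎

The last lemma turns an ordering of motivations into an ordering of winners, with bounds on the gap.

**Lemma 5.** *Assume (R1) and (R3), with a likelihood ratio that is not flat. Let $x\to\infty$ and $\ell=\ell(x)$. Let $Z,Z'\ge x$ be random variables with $(Z-x)/\ell$ tight. Suppose that, for a fixed $\delta>0$,*
$$\mathbb E\min(Z',t)\ge\mathbb E\min(Z+\delta\ell,t)\quad\text{for all }t.\tag{9}$$
*Then eventually $\mathbb Eb(Z')-\mathbb Eb(Z)$ is positive if the ratio is rising, and negative if it is falling. Moreover, for some constant $K$,*
$$\Delta_{\mathsf e}:=\Big|\log\frac{\mathbb Eb_{\mathsf e}(Z')}{\mathbb Eb_{\mathsf e}(Z)}\Big|\ge c\inf_{x\le z\le x+K\ell}\omega_{\mathsf e}(z).\tag{10}$$
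*If also $\mathbb E(Z-x)+\mathbb E(Z'-x)=O(\ell)$ and $\omega_{\mathsf e}(x)\to0$, then $\Delta_{\mathsf e}=O(\omega_{\mathsf e}(x))$.*

*Proof.* Let $f$ be whichever of $b$ and $1-b$ is eventually increasing, and let $g=1-f$. Write $\omega_f,\omega_g$ for the corresponding functions in (6). On $[x,\infty)$, the function $f$ is bounded, concave and strictly increasing, and $g>0$. With the positive measure $\mu=-df'$,
$$f(z)=f(x)+\int_{(x,\infty)}(\min(z,t)-x)\,\mu(dt).$$
Put $\tilde Z=Z+\delta\ell$. By (9), $\mathbb Ef(Z')\ge\mathbb Ef(\tilde Z)$. By concavity,
$$\Gamma:=\mathbb Ef(Z')-\mathbb Ef(Z)\ge\delta\ell\,\mathbb Ef'(\tilde Z)>0.$$
This gives the sign.

Choose $K$ so that $E=\{\tilde Z\le x+K\ell\}$ has probability at least $1/2$. On $E$ we have $\ell(\tilde Z)\le C\ell$. With infima taken over $[x,x+K\ell]$, it follows that
$$\Gamma\ge c(\inf\omega_f)\,\mathbb E[f(\tilde Z);E],\qquad \Gamma\ge c(\inf\omega_g)\,\mathbb E[g(\tilde Z);E].$$
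The first expectation is bounded away from zero. Since $g$ is decreasing, the second is at least $\frac12\mathbb Eg(\tilde Z)\ge\frac12\mathbb Eg(Z')$. The two quantities $\Delta_{\mathsf e}$ are $\log(1+\Gamma/\mathbb Ef(Z))$ and $\log(1+\Gamma/\mathbb Eg(Z'))$. As $\omega_{\mathsf e}\le1$, (10) follows.

For the last claim, $|b_{\mathsf e}(z)-b_{\mathsf e}(x)|\le|b'(x)|(z-x)$ for $z\ge x$. So both expectations in (10) equal $b_{\mathsf e}(x)(1+O(\omega_{\mathsf e}(x)))$. ∎

We always have $x+K\ell=O(x)$, and $x+K\ell\sim x$ for a thin tail. Hence (10) gives
$$\Delta_{\mathsf e}\ge e^{-(\theta_{\mathsf e}+o(1))x}\quad\text{if }\theta_{\mathsf e}=0,\text{ or if the tail is thin and }\theta_{\mathsf e}<\infty.\tag{11}$$

## Appendix C: Proofs of Theorem 2 and Theorem 3

### Proof of Theorem 3

Every system is targeted for large $\lambda$, by Lemma 2. Let $A_j=\max_{T\in\mathbf T_j}A_T$. Let $A_0$ be the same maximum over free systems, or zero if there are none. Put $k_0=0$ and $a_j=A_j(1)$. A hat compares the payoffs $zA_j(s)-k_j$ for $0\le j\le J$.

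*Step 1: The hats who pay.* By Lemma 3, the loads of all costly systems have a common order $m\to\infty$, and free systems have loads of larger order. By (4), $a_j\asymp1/m$ for $j\ge1$, and $a_0=o(1/m)$. Up to a null set, a hat targets a costly system exactly when
$$z>\zeta_1(s):=\min_{j\ge1}\frac{k_j}{A_j(s)-A_0(s)}.$$
By Observation 1, this is a standard curve. Its base satisfies $x\asymp m$. Apply Lemma 4 to it.

Each costly system $T$ receives a fraction of the paying hats that is bounded away from zero. Also $P_T(s)/P_T(1)\in[1/\gamma,1]$. So the type of its winner has bounded density with respect to the type of a paying hat. The bounds in Lemma 4(2) therefore hold for $(Z_T-x)/\ell$. In particular, for some fixed $K$, each costly system is targeted by some hats with $z\le x+K\ell$.

For a thin tail we can identify the loads. Those hats have $zA_T(1)\ge k_T$, so $A_T(1)\ge(1-o(1))k_T/x$. The definition of $x$ gives $A_T(1)\le k_T/x+a_0=(1+o(1))k_T/x$. Among the hats targeting $T$, $u=rU\to0$ in probability. So (1) and (7) give $m_TP_T(1)\to1$. We conclude that
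$$m_T\asymp x\ \text{ always},\qquad m_T\sim\nu_Tx\ \text{ for a thin tail}.\tag{12}$$

*Step 2: Sorting into tiers.* Let $1\le i<j$. Some hat in tier $j$ has $z\le x+K\ell\le Cx$. At its skill,
$$A_j(s)-A_i(s)\ge\frac{k_j-k_i}{Cx}\ge ca_j.$$
By (7), eventually $a_j-a_i\ge ca_j/2$. Observation 1 now shows that each
$$\zeta_j(s):=\min_{l\ge j}\ \max_{0\le i<j}\ \frac{k_l-k_i}{A_l(s)-A_i(s)}$$
is a standard curve. These curves are nondecreasing in $j$. Up to a null set, a hat targets tier $j$ or higher exactly when $z>\zeta_j(s)$.

Along a subsequence, $r^{-1}\log(\zeta_j(1)/x)\to\xi_j\in[0,\infty]$. Put $\xi_{J+1}=\infty$. By Lemma 4, the fraction of paying hats in tier $j$ tends to $e^{-\xi_j}-e^{-\xi_{j+1}}$. These limits are positive, so
$$0=\xi_1<\xi_2<\dots<\xi_J<\infty.$$

*Step 3: The winners of a tier.* Let $Z_j$ be the motivation under the law proportional to $\mathbf 1\{\text{tier }j\}A_j(s)\,dH\,dF$. A hat targeting $T\in\mathbf T_j$ has $A_T(s)=A_j(s)$, so (1) gives
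$$\mathsf{BadWin}_{\mathbf T_j}=\mathbb Eb(Z_j).$$
The weight $A_j(s)/a_j=e^{-rU}(1+o(1))$ is bounded. Its limit $e^{-r_\infty U}$ depends on neither $j$ nor $X$. By Lemma 4,
$$R_j:=\frac{Z_j-x}\ell\ \Longrightarrow\ R_j^\infty:=\psi(X_j+U^*).$$
Here $\psi(y)=(e^{r_\infty y}-1)/r_\infty$, read as $y$ when $r_\infty=0$. The variable $X_j$ is a standard exponential conditioned on $(\xi_j,\xi_{j+1})$. The variable $U^*\ge0$ is independent of $X_j$, has $0$ in its support, and has the same law for every $j$.

For $i<J$, the sequence $R_i$ is uniformly integrable. For a thin tail this follows from the second-moment bound. For a heavy tail, $Z_i\le\max_s\zeta_{i+1}(s)\le Cx$, so $R_i$ is bounded.

*Step 4: An exact ordering at finite $\lambda$.* Fix $i<j$ and $t_0\in(\psi(\xi_i),\psi(\xi_j))$. Define
$$G(t)=\mathbb E\min(R_j,t)-\mathbb E\min(R_i,t),$$
and define $G_\infty$ in the same way from the limits. Since $R_j^\infty$ stochastically dominates $R_i^\infty$, the function $G_\infty$ is nondecreasing. Also $R_j^\infty>t_0$ surely, while $R_i^\infty<t_0$ with positive probability. Hence $d:=G_\infty(t_0)>0$.

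Choose $t_1>t_0$ so that eventually $\mathbb E(R_i-t_1)_+\le d/4$. The functions $G$ are 1-Lipschitz and converge pointwise. So eventually $G\ge3d/4$ on $[t_0,t_1]$, and then $G\ge d/2$ on $[t_0,\infty)$. With $\delta=d/2$, this gives
$$\mathbb E\min(R_j,t)\ge\mathbb E\min(R_i,t)+\delta\ge\mathbb E\min(R_i+\delta,t)\qquad(t\ge t_0).$$
Moreover $R_j\ge(\zeta_j(1)-x)/\ell\to\psi(\xi_j)>t_0$. So for $t<t_0$ we eventually have $\mathbb E\min(R_j,t)=t\ge\mathbb E\min(R_i+\delta,t)$. Thus (9) holds for $(Z,Z')=(Z_i,Z_j)$.

Lemma 5 proves (i) for a rising or falling ratio. For a flat ratio, (i) holds because every $Z_j\ge x\to\infty$.

*Step 5: Unconditional probabilities.* Let $\mathbf T_i=\{T\}$ and $\mathbf T_j=\{T'\}$. Put $\epsilon_T=-\log(1-e^{-m_T})\sim e^{-m_T}$. By (1) and Lemma 5,
$$\log\frac{\mathsf{Win}^{\mathsf G}_T}{\mathsf{Win}^{\mathsf G}_{T'}}=\pm\Delta_{\mathsf G}+\epsilon_{T'}-\epsilon_T,\qquad \log\frac{\mathsf{Win}^{\mathsf B}_{T'}}{\mathsf{Win}^{\mathsf B}_T}=\pm\Delta_{\mathsf B}+\epsilon_T-\epsilon_{T'},\tag{13}$$
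with plus signs for a rising ratio and minus signs for a falling one.

If $\theta_{\mathsf e}=0$, then $\Delta_{\mathsf e}\ge e^{-o(x)}$ by (11), while $\epsilon_T,\epsilon_{T'}\le e^{-cx}$ by (12). This proves (ii).

For a thin tail, (12) gives $\epsilon_T=e^{-(\nu_T+o(1))x}$, and likewise for $T'$. The lower bound (11) holds if $\theta_{\mathsf e}<\infty$. If $\theta_{\mathsf e}>0$, the last part of Lemma 5 applies and gives $\Delta_{\mathsf e}\le e^{-\theta'x}$ eventually, for each $\theta'<\theta_{\mathsf e}$. For a rising ratio, each right side of (13) has two positive terms and one negative term. It is positive if some positive term has a strictly smaller decay rate than the negative term. It is negative if both have strictly larger rates. This is (iii). ∎

### Proof of Theorem 2

It suffices to prove the comparisons along a subsequence of any sequence of equilibria with $k_o\to0$ and $\lambda\to\infty$.

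Each open system is eventually targeted, so it is the best open system at some skill. By (4), all open loads therefore have the same order. By Lemma 3, all closed loads have smaller order. Put $x=\min_Tk_T/A_T(1)$. We may assume that $x$ is bounded or tends to infinity.

*Case 1: $x$ is bounded.* Every hat with $z>\gamma x$ targets some system. Hence $m_{\mathcal O}\ge c\lambda$ for each open system. By (1) and (4), $Z_{\mathcal O}$ has bounded density with respect to $H$, so it is tight. The hypotheses imply that $b$ is nondecreasing and everywhere below $b(\infty)$. Thus $\limsup q_{\mathcal O}<b(\infty)$. Lemma 2 gives $q_{\mathcal C}\to b(\infty)$ and $\mathsf{Win}_T\to1$ for every $T$. So (b)–(d) hold.

*Case 2: $x\to\infty$.* A hat enters when $z$ exceeds the standard curve $\min_Tk_T/A_T(s)$, whose base is $x$. Apply Lemma 4 to this curve. Let $A_o=\max_{\mathcal O}A_{\mathcal O}$, so that $A_o(1)=o(A_{\mathcal C}(1))$ for each closed system. A hat targets a closed system when
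$$z>\zeta'(s):=\min_{\mathcal C}\max\Big\{\frac{k_{\mathcal C}}{A_{\mathcal C}(s)},\ \frac{k_{\mathcal C}-k_o}{A_{\mathcal C}(s)-A_o(s)}\Big\}.$$
This curve is standard, with base $x'\ge x$. Closed systems receive a vanishing fraction of the entrants, so Lemma 4(3) forces $r^{-1}\log(x'/x)\to\infty$.

Each open system receives a fraction of the entrants that is bounded away from zero. As in Step 1 above, the bounds of Lemma 4(2) hold for $(Z_{\mathcal O}-x)/\ell$.

- For a thin tail, $\mathbb EZ_{\mathcal O}=x+O(\ell)$, while $(x'-x)/\ell\to\infty$.
- For a heavy tail, $x'/x\to\infty$. The ratio $Z_{\mathcal O}/x'$ is bounded and tends to zero in probability, and $\ell=o(x')$.

In both cases, eventually
$$\mathbb EZ_{\mathcal O}+\ell\le x'\le Z_{\mathcal C}.$$
Jensen's inequality gives (9) with $\delta=1$, and Lemma 5 gives (d). Together with $m_{\mathcal O}>m_{\mathcal C}$, this gives (b).

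Finally, (4) gives $1+m_{\mathcal C}\ge V_{\mathcal C}/A_{\mathcal C}(1)\ge xV_{\mathcal C}/k_{\mathcal C}$. Under either hypothesis on $\theta_{\mathsf B}$, (11) shows that $\epsilon_{\mathcal C}=o(\Delta_{\mathsf B})$. The second identity in (13) then gives (c). ∎

## Appendix D: Additional Remarks on Generalizability

*Proof of Proposition 1.* At almost every skill, the motivations that target a given free system form either the empty set or an interval starting at zero. By (1) and (2), $q_{\mathcal O}\le\beta$, as in [10]. Lemma 2 gives $q_{\mathcal C}>\beta$ for large $\lambda$. It also gives $m_{\mathcal O}\ge\lambda/L-1$ and $m_{\mathcal C}=o(\lambda)$. This proves (d) and (b).

For (c), we use Step 1 of the proof of Theorem 3, which does not need (R3). We have $Z_{\mathcal C}\ge x$, and $(Z_{\mathcal C}-x)/\ell$ is tight. If $\theta=0$ or the tail is thin, it follows that $q_{\mathcal C}-\beta=e^{-(\theta+o(1))x}$. Since $\int(b-\beta)\,dH=0$ and $\lambda P_{\mathcal O}\le C$, (1) also gives
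$$0\le\beta-q_{\mathcal O}\le C\int_x^\infty(b-\beta)\,dH\le e^{-(\theta+o(1))x}.$$
As $m_{\mathcal O}-m_{\mathcal C}\to\infty$, we obtain
$$\mathsf{Win}^{\mathsf B}_{\mathcal C}-\mathsf{Win}^{\mathsf B}_{\mathcal O}=e^{-(\theta+o(1))x}-(q_{\mathcal C}+o(1))e^{-m_{\mathcal C}}.$$
The claims follow from (12). ∎

**Remark 1 (equal costs).** A single system in a cheaper tier can be less safe than a costlier system, even when the ratio is rising. Use the distributions of Example 3, uniform skills and $w(s)=1+s$. Take three systems $T_1,T_2,T_3$ with $(V,k)$ equal to $(\varepsilon,1)$, $(1,1)$ and $(1,2)$. By (12), their loads are asymptotic to $\varepsilon x$, $x$ and $x/2$.

Write $p=w/(w+W_T)$. The elasticity of $P_T$ with respect to $w$ is $1-\mathbb Ep^2/\mathbb Ep$. We have $(\mathbb Ep)^2\le\mathbb Ep^2\le2\gamma^2/m_T^2$. By (4), it follows that $\mathbb Ep^2/\mathbb Ep\asymp1/m_T$, with constants depending only on $\gamma$. For small fixed $\varepsilon$ and large $\lambda$, the ratio $A_{T_2}/A_{T_1}$ is therefore strictly increasing in skill. So $T_1$ receives the least skilled hats of its tier.

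Here $\Phi(v)\sim2v$ as $v\to0$, so the limit of $U$ is standard exponential. In the limit, $T_1$ receives the hats of its tier with $e^{-U}<\varepsilon/(1+\varepsilon)$. The system $T_3$ receives those with $e^{-X}<1/(3+2\varepsilon)$.

Since $b(\infty)-b(z)\sim c\,e^{-z/2}$ and $z=x+2R$,
$$\frac{b(\infty)-q_T}{c\,e^{-x/2}}\longrightarrow\mathbb E[e^{-X-U}\mid T],$$
where the expectation is taken under the limit law. This limit is below $\varepsilon$ for $T_1$, and it equals $1/(4(3+2\varepsilon))$ for $T_3$. For small $\varepsilon$ and large $\lambda$, we get $q_{T_1}>q_{T_3}$, although $T_1$ is cheaper to examine.
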